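# Routing Flow Through a $k$-Edge-Connected Directed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed network with $m$ edges and arbitrary real supplies and demands, each summing to $\Delta$. We show that if the underlying graph is $k$-edge-connected and every edge has capacity at least $\Delta/k$, then the supplies can be routed exactly to the demands by a deterministic algorithm that uses $O(k^2m)$ arithmetic and other elementary operations. The running time is thus linear for every fixed $k$. The case $k=1$ is a theorem of Erlebach and Hagerup. The capacity bound $\Delta/k$ cannot be lowered.

**Key Words.** Analysis of algorithms, Network flow, Feasible-flow problem, Edge connectivity, Minimum cut, Helly property.

## 1. Introduction

A *network* $\mathcal N=(V,E,c,b)$ consists of a directed graph $G=(V,E)$, in which parallel edges are allowed, a *capacity* $c(e)>0$ for each edge $e$, and a real *import* $b(v)$ for each vertex $v$. We put $n=|V|$ and $m=|E|$. For a function $f$ on the edges, $\partial f(v)$ denotes the sum of $f$ over the edges leaving $v$ minus its sum over the edges entering $v$. We call $f$ a *pseudoflow* if $0\le f\le c$, and a *flow* if in addition $\partial f=b$. The *feasible-flow problem* asks for a flow in a given network.

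Functions on vertices are extended to sets by summation, and we assume throughout that $b(V)=0$. A *cut* is a nonempty proper subset $S$ of $V$. Its complement is written $\overline S$, and its capacity $c(S)$ is the total capacity of the edges that leave it. The graph is *$k$-edge-connected* if at least $k$ edges leave every cut. Three parameters will be important:
$$\Delta=\sum_{v\in V}\max\{b(v),0\},\qquad C=\min_{e\in E}c(e),\qquad \lambda=\min_{S\text{ a cut}}c(S).$$

A flow exists if and only if $b(S)\le c(S)$ for every cut $S$ [6]. The condition $\lambda\ge\Delta$ is therefore necessary and sufficient for a flow to exist however a total supply of $\Delta$ and an equal demand are placed. For a strongly connected graph, Goldberg and Rao [9] found a flow in linear time when $C\ge2\Delta$, as a step in their maximum-flow algorithm. Erlebach and Hagerup [4] weakened the requirement to $C\ge\Delta$, and Haeupler and Tarjan [10] gave a simpler algorithm under the same requirement. In all of these results a single edge can carry the entire supply.

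When $C<\Delta$, one can turn to general flow algorithms. For polynomially bounded integer data, these take $m^{1+o(1)}$ time deterministically, as shown by van den Brand et al. [2], and $m\log^{O(1)}n$ expected time, as shown by Wice [13]. Augmenting paths do not give a linear bound even if $\Delta/C$ is constant, since the supply may be scattered over all vertices. In a $k$-edge-connected graph one can also route through $k$ edge-disjoint in-trees and $k$ edge-disjoint out-trees. This needs $C\ge2\Delta/k$, and the best deterministic bound known to us for finding the trees for general $k$ is $O(km\log n+kn\log^2n)$ [5], [7]. We prove the following.

**THEOREM 1.** *Given an integer $k\ge1$ and a network with $b(V)=0$ whose graph is $k$-edge-connected and in which $C\ge\Delta/k$, a flow can be computed deterministically in $O(k^2(n+m))$ time. If all capacities and imports are integers, the flow can be made integral within the same time.*

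Arithmetic operations and comparisons are charged unit cost. Integer division is used only for the statements about integrality. The connectivity is assumed and is not tested.

For $k=1$, Theorem 1 is the theorem of Erlebach and Hagerup. We know of no earlier linear bound for any fixed $k\ge2$. The gain is for fixed or slowly growing $k$; for large $k$ the general algorithms are faster. The bound $\Delta/k$ is optimal: if exactly $k$ edges leave some cut and all capacities are below $\Delta/k$, then a supply of $\Delta$ inside the cut cannot reach a demand outside it.

We actually prove a more general statement, in which a wide edge counts as several narrow ones.

**THEOREM 2.** *Suppose that we are given a network with $b(V)=0$, an integer $k\ge1$, and a real $u>0$ such that $\Delta\le ku$ and*
$$\sum_{e\text{ leaves }S}\lfloor c(e)/u\rfloor\ge k\qquad\text{for every cut }S.$$
*Then a flow can be computed deterministically in $O(k^2(n+m))$ time. If $u$ and all imports are integers, the flow can be made integral within the same time.*

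The case $\Delta=0$ being trivial, Theorem 1 follows by taking $u=\Delta/k$, or $u=\lceil\Delta/k\rceil$ for integer data. Two other cases deserve mention.

- If the capacities are integers and $\lambda\ge\Delta>0$, we may take $u=1$ and $k=\lceil\Delta\rceil$. The time is $O(\lceil\Delta\rceil^2(n+m))$ for arbitrary real imports.
- If the capacities are real, $\lambda\ge\Delta>0$, and $C\ge\Delta/2$, we may take $u=\Delta/2$ and $k=2$, because an edge that is alone in leaving a cut has capacity at least $2u$. The time is linear. So the capacity requirement of [4] and [10] can be halved on every edge whose removal leaves the graph strongly connected.

Section 3 gives a faster algorithm for networks in which $\lambda$ exceeds $\Delta$ by a margin. It also shows that a linear-time algorithm for all feasible strongly connected networks with $C\ge\Delta/2$ would decide bipartite perfect matching in linear time.

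Our algorithm gathers the supplies and demands into $O(k^2)$ equal packets by sending small amounts along trees, and then routes the packets by augmenting paths. This fails if some minimum cut must be almost saturated, because such a cut has no room for the tree flow. In that case we find two vertices that are separated by all nearly saturated cuts and send the full amount from one to the other. The packets are then formed anew in the residual graph, where no edge leaves those cuts.

The use of an in-tree and an out-tree comes from [9], and holding back supply on its way to the root appears, with a different rule, in [10]. Splitting a tree into pieces of equal weight and uncrossing minimum cuts are standard techniques. Helly properties of cut families like the one in Lemma 2 are known from work on source location [1], [11], and centroids of such families were studied by Gabow [8]. We include proofs of the forms that we need.

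## 2. The Algorithm

This section proves Theorem 2. We may assume $n\ge2$, so that $m\ge n$. Divide all capacities and imports by $u$, replace each capacity $c(e)$ by $\min\{k,\lfloor c(e)\rfloor\}$, and delete the edges of capacity zero. This takes $O(km)$ time. Now all capacities are positive integers, every cut has capacity at least $k$, and $\Delta\le k$. A cut of capacity exactly $k$ is called a *bottleneck*.

A *distribution* is a nonnegative function $\mu$ on $V$ with $\mu(V)=k$. Let $1_v$ be the indicator function of the vertex $v$. Fix a vertex $r$, and define the distributions
$$\sigma=\max\{b,0\}+(k-\Delta)1_r,\qquad \nu=\max\{-b,0\}+(k-\Delta)1_r,$$
so that $b=\sigma-\nu$. Let $q$ be the least power of two with $q\ge6k+256$, and put $\delta=1/q$. Then $q=O(k)$, $\delta\le1/256$, and $6\delta\le1/(k+1)$.

The *slack* of a cut $S$ with respect to two distributions $\sigma',\nu'$ is $d(S)=c(S)-\sigma'(S)+\nu'(S)$. If $S$ is not a bottleneck, then $c(S)\ge k+1$, and so
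$$d(S)\ge c(S)-k\ge \frac{c(S)}{k+1}\ge6\delta\,c(S).\tag{1}$$
If $S$ is a bottleneck, then
$$d(S)=\sigma'(\overline S)+\nu'(S)\ge0.\tag{2}$$

We first describe four subroutines and then the algorithm that combines them. Each subroutine works on a graph $H$ with vertex set $V$, $O(m)$ edges, and positive integer capacities $c_H$.

The first subroutine is the augmenting-path method [6]. If all capacities and imports are multiples of $\eta$ and the positive imports sum to at most $P$, this method stops after at most $P/\eta$ augmentations, each taking linear time. It returns either a flow whose values are multiples of $\eta$ or a cut whose import exceeds its capacity.

We write COMPLETE$(H,a)$ for this method applied with imports $a$ and the reduced capacities $(1-3\delta)c_H$. In every call, $a(V)=0$, the values of $a$ are multiples of $\delta/4$, and its positive values sum to at most $2k$. A call therefore takes $O(k^2m)$ time. It either *succeeds* and returns $F$ with
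$$0\le F\le(1-3\delta)c_H,\qquad\partial F=a,$$
or *fails* and returns a cut $S$ with $c_H(S)-a(S)<3\delta\,c_H(S)$.

The second subroutine, ROUND, forms packets. An *in-tree* is a spanning tree whose edges are directed toward its root.

**LEMMA 1.** *Let $T$ be an in-tree of $H$, let $\eta>0$, and let $\mu\ge0$ be a function on $V$ such that $\mu(V)$ is a multiple of $\eta$. In $O(m+\mu(V)/\eta)$ time one can compute an edge function $h$ with $0\le h<\eta$ such that $\mu'=\mu-\partial h$ is nonnegative and takes only multiples of $\eta$ as values. Moreover, $\mu'(V)=\mu(V)$, and for every cut $S$,*

(a) $\mu'(S)\ge\mu(S)-\eta\,c_H(S)$;

(b) $\mu'(S)\le\mu(S)$ *if no edge of $T$ enters $S$.*

**PROOF.** Put $h=0$ outside $T$ and process the nonroot vertices from the leaves upward. A vertex $v$ adds $\mu(v)$ to what it has received from its children, keeps the largest possible multiple of $\eta$, and sends the rest to its parent. The root keeps what remains, which is also a multiple of $\eta$. Finding the multiples by repeated subtraction takes at most $\mu(V)/\eta$ subtractions in all. At most $c_H(S)$ edges leave $S$ and each carries less than $\eta$, which gives (a). Under the assumption of (b), nothing is sent into $S$. □

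We call this *rounding $\mu$ with step $\eta$*. Only (a) uses the integrality of the capacities.

For an integral pseudoflow $g$ in $H$, the *residual graph* $H_g$ has, for each edge $e$, a forward copy of capacity $c_H(e)-g(e)$ and a reversed copy of capacity $g(e)$. Copies of capacity zero are omitted. The capacity of a cut $S$ in $H_g$ is
$$c_H(S)-\partial g(S).\tag{3}$$
For a function $\varphi$ on the edges of $H_g$, let $\varphi^*(e)$ be its value on the forward copy of $e$ minus its value on the reversed copy, an omitted copy counting as zero. Then $\partial\varphi^*=\partial\varphi$. If $\varphi$ is a pseudoflow in $H_g$, then $g+\varphi^*$ is a pseudoflow in $H$.

We call $H$ *$z$-rooted* if every cut that avoids the vertex $z$ has capacity at least $k$. Such a cut is a *$z$-bottleneck* if its capacity is exactly $k$. A $z$-rooted graph has an in-tree with root $z$. Our graph $G$ and its reverse are $z$-rooted for every $z$.

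**LEMMA 2.** *Let $H$ be $z$-rooted.*

(a) *If two $z$-bottlenecks intersect, their intersection and their union are $z$-bottlenecks.*

(b) *The members of a nonempty family of pairwise intersecting $z$-bottlenecks have a common vertex.*

**PROOF.** For intersecting $z$-bottlenecks $S$ and $S'$, submodularity gives $c_H(S\cap S')+c_H(S\cup S')\le2k$. Both terms are at least $k$, which proves (a).

For (b), suppose first that $S_1,S_2,S_3$ intersect pairwise but have no common vertex. By (a), the sets
$$A=S_1\cap S_2,\qquad B=S_1\cap S_3,\qquad D=S_2\cap S_3$$
are disjoint $z$-bottlenecks. The set $A\cup B=S_1\cap(S_2\cup S_3)$ is a $z$-bottleneck as well. So are $A\cup D$ and $B\cup D$, by symmetry, and hence so is $A\cup B\cup D$. But for any three disjoint sets, counting edges gives
$$c_H(A\cup B\cup D)=c_H(A\cup B)+c_H(A\cup D)+c_H(B\cup D)-c_H(A)-c_H(B)-c_H(D).$$
Here the left side is $k$ and the right side is $0$, a contradiction.

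In a larger family, replace two members by their intersection. This is a $z$-bottleneck, and it meets every other member by the case of three sets. The claim follows by induction. □

By choosing the root suitably in (a), we see that two bottlenecks of $G$ that intersect and do not cover $V$ have bottlenecks as their intersection and union.

Bottlenecks through a given vertex can be read off a residual graph, as in [12]. Let $H$ be $z$-rooted and let $x\ne z$. At most $k$ augmentations yield an integral pseudoflow $g$ with $\partial g=k(1_x-1_z)$. By (3), a set that contains $x$ and avoids $z$ is a $z$-bottleneck exactly if no edge of $H_g$ leaves it. After these $O(km)$ steps, one search of $H_g$ finds either of the following sets or shows that it does not exist.

- The smallest $z$-bottleneck containing $x$ and a given vertex $y$ is the set reachable from $\{x,y\}$, provided that this set avoids $z$.
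- The largest $z$-bottleneck containing $x$ is the set of vertices that cannot reach $z$, provided that this set contains $x$.

The third subroutine is called CENTER.

**LEMMA 3.** *Given a $z$-rooted graph $H$ and a distribution $\mu$, one can find in $O(k^2m)$ time a vertex that lies in every $z$-bottleneck $S$ with $\mu(S)>3k/4$.*

**PROOF.** Round $\mu$ with step $1/4$ along any in-tree. The result $\mu_0$ is supported on a set $X$ of at most $4k$ vertices. Call a $z$-bottleneck $S$ *heavy* if $\mu_0(S)>k/2$. By Lemma 1(a), it suffices to find a vertex that lies in all heavy sets. Any two heavy sets intersect, so such a vertex exists by Lemma 2(b). (If no set is heavy, every vertex qualifies.)

For $x,y\in X$, let $M(x,y)$ be the smallest $z$-bottleneck containing $x$ and $y$, or $V$ if there is none. For $v\in V$ and $x\in X$, put
$$w(v,x)=\sum_{y\in X:\ v\notin M(x,y)}\mu_0(y).$$
We claim that $v$ lies in all heavy sets if and only if $w(v,x)\le k/2$ for all $x\in X$.

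Suppose that a heavy set $S$ avoids $v$, and take $x\in X\cap S$. Then $M(x,y)\subseteq S$ for all $y\in X\cap S$, so $w(v,x)>k/2$. Conversely, suppose that $w(v,x)>k/2$. The sets $M(x,y)$ that avoid $v$ are $z$-bottlenecks containing $x$. By Lemma 2(a) their union is a $z$-bottleneck, and it is heavy and avoids $v$. This proves the claim.

For each of the $O(k)$ choices of $x$, computing all values $w(v,x)$ takes $O(k)$ augmentations and $O(k)$ searches. □

Rounding may collect supply behind a bottleneck that originally held little of it. The fourth subroutine, SPREAD, limits this effect by averaging over two trees.

**LEMMA 4.** *Let $H$ be $z$-rooted, and let $\mu$ be a distribution with $\mu(S)\le7k/8$ for every $z$-bottleneck $S$. In $O(k^2m)$ time one can compute an edge function $h$ with $0\le h<\delta$ such that $\mu'=\mu-\partial h$ is a distribution, its values are multiples of $\delta/2$, and $\mu'(S)\le15k/16$ for every $z$-bottleneck $S$.*

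**PROOF.** Round $\mu$ with step $\delta$ along any in-tree, obtaining $\mu_1$. For use in the following search only, round $\mu_1$ again with step $1/4$, and let $X$ be the support of the result. Then $|X|\le4k$, and by Lemma 1(a) every $z$-bottleneck $S$ with $\mu_1(S)>k/2$ meets $X$.

For each $x\in X\setminus\{z\}$, compute the largest $z$-bottleneck containing $x$, if there is one. If none of these sets has $\mu_1$-value above $k/2$, then no $z$-bottleneck has, and we return the first rounding. Otherwise let $U$ be one of them with $\mu_1(U)>k/2$. It is maximal under inclusion among $z$-bottlenecks. Every $z$-bottleneck $S$ with $\mu_1(S)>k/2$ meets $U$, and is therefore contained in $U$ by Lemma 2(a).

We claim that every vertex outside $U$ has a path to $z$ that avoids $U$. Let $W$ consist of $U$ and the vertices that have no such path. Then $z\notin W$, and every edge leaving $W$ has its tail in $U$. Hence $c_H(W)\le c_H(U)=k$, so $W$ is a $z$-bottleneck. By maximality $W=U$, as claimed.

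We can thus build a tree directed toward $z$ on $V\setminus U$ and extend it to an in-tree of $H$ in which no edge enters $U$. Round $\mu$ with step $\delta$ along this second tree, obtaining $\mu_2$. By Lemma 1(b), $\mu_2(U)\le\mu(U)\le7k/8$.

Let $h$ be the average of the edge functions that produced $\mu_1$ and $\mu_2$, so that $\mu'=(\mu_1+\mu_2)/2$. A $z$-bottleneck $S$ either has $\mu_1(S)\le k/2$ or is contained in $U$ and has $\mu_2(S)\le7k/8$. In both cases $\mu'(S)\le15k/16$. □

Demands are handled by applying the same subroutines to the reversed graph. The capacity of $\overline S$ in the reversed graph equals that of $S$ in the original graph. An edge function $h$ computed for $\nu$ in the reversed graph, when read in the original graph, turns $\nu$ into $\nu+\partial h$.

The main algorithm, K-ROUTE, is shown in Figure 1, where a superscript $R$ denotes reversal. It has four phases. For $i=1,2$ it computes distributions $\sigma_i$ and $\nu_i$. We put $b_i=\sigma_i-\nu_i$ and write $d_i(S)=c(S)-b_i(S)$ for the corresponding slack in $G$.

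> **Algorithm K-ROUTE:**
>
> { Phase 1 }
> ROUND $\sigma$ in $G$ and $\nu$ in $G^R$ with step $\delta$, obtaining $\sigma_1$ and $\nu_1$;
> $h_1\leftarrow$ the sum of the two edge functions;
> **if** COMPLETE$(G,b_1)$ returns $F$ **then return** $h_1+F$;
> $S_0\leftarrow$ the cut returned;
>
> { Phase 2 }
> Choose $z\notin S_0$ and $z'\in S_0$;
> $s\leftarrow$ CENTER$(G,z,\sigma_1)$; $\ t\leftarrow$ CENTER$(G^R,z',\nu_1)$; $\ \chi\leftarrow1_s-1_t$;
> $g\leftarrow$ an integral pseudoflow in $G$ with $\partial g=k\chi$;
>
> { Phase 3 }
> SPREAD $\sigma$ in $G_g$ with root $s$ and $\nu$ in $(G_g)^R$ with root $t$, obtaining $\sigma_2$ and $\nu_2$;
> $h_2\leftarrow$ the sum of the two edge functions;
> **if** COMPLETE$(G_g,\,b_2-k\chi)$ returns $F$ **then return** $g+(h_2+F)^*$;
>
> { Phase 4 }
> $h_3\leftarrow(h_1+h_2^*)/2+\delta g$;
> $F\leftarrow$ COMPLETE$(G,\,(b_1+b_2)/2-\delta k\chi)$;
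> **return** $h_3+F$

**Fig. 1.** The routing algorithm for a normalized network.

In Phase 1 we have $0\le h_1<2\delta$ and $\partial h_1=b-b_1$. By Lemma 1(a), every bottleneck $S$ satisfies
$$\sigma(S)\le\sigma_1(S)+\delta k,\qquad\nu(\overline S)\le\nu_1(\overline S)+\delta k.\tag{4}$$
If COMPLETE succeeds, then $h_1+F$ is a flow, because all capacities are at least $1$. Otherwise $d_1(S_0)<3\delta\,c(S_0)$. By (1), $S_0$ is a bottleneck, and
$$\sigma_1(\overline{S_0})+\nu_1(S_0)=d_1(S_0)<3\delta k<k/16.\tag{5}$$

The next lemma collects the properties of the two vertices chosen in Phase 2.

**LEMMA 5.** *We have $s\in S_0$ and $t\notin S_0$. Moreover, for every bottleneck $S$,*

(a) *if $d_1(S)<k/8$, then $s\in S$ and $t\notin S$;*

(b) *if $s,t\notin S$, then $\sigma(S)\le7k/8$;*

(c) *if $s,t\in S$, then $\nu(\overline S)\le7k/8$.*

**PROOF.** We first establish two implications for a bottleneck $S$:
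$$S\cup S_0\ne V\ \text{ and }\ \sigma_1(S)>13k/16\quad\Longrightarrow\quad s\in S,\tag{6}$$
$$S\cap S_0\ne\emptyset\ \text{ and }\ \nu_1(\overline S)>13k/16\quad\Longrightarrow\quad t\notin S.\tag{7}$$
Under the assumptions of (6), inequality (5) gives $\sigma_1(S\cap S_0)>3k/4$. So $S\cap S_0$ is nonempty, and by Lemma 2(a) it is a bottleneck. It avoids $z$, and hence contains $s$ by Lemma 3. Implication (7) is the same argument applied to $\overline S$ and $\overline{S_0}$ in $G^R$, with $\nu_1$ and $z'$ in place of $\sigma_1$ and $z$.

If $d_1(S)<k/8$, then (2) and (5) give $\nu_1(S\cup S_0)<k$ and $\sigma_1(\overline S\cup\overline{S_0})<k$. Thus $S\cup S_0\ne V$ and $S\cap S_0\ne\emptyset$. Also $\sigma_1(S)$ and $\nu_1(\overline S)$ both exceed $7k/8$. So (6) and (7) apply and prove (a). Taking $S=S_0$ in (a) shows that $s\in S_0$ and $t\notin S_0$.

If $s,t\notin S$, then $S\cup S_0$ avoids $t$, so $\sigma_1(S)\le13k/16$ by (6). If $s,t\in S$, then $S\cap S_0$ contains $s$, so $\nu_1(\overline S)\le13k/16$ by (7). Parts (b) and (c) now follow from (4). □

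In particular $s\ne t$, and at most $k$ augmentations produce $g$. By (3), the capacity of a cut $S$ in $G_g$ is
$$c_g(S)=c(S)-k\chi(S)\le2c(S).$$
Hence $G_g$ is $s$-rooted, and its $s$-bottlenecks are the bottlenecks of $G$ that contain neither $s$ nor $t$. Likewise $(G_g)^R$ is $t$-rooted, and its $t$-bottlenecks are the complements of the bottlenecks of $G$ that contain both $s$ and $t$.

Parts (b) and (c) of Lemma 5 are therefore exactly the hypotheses needed for the two calls of SPREAD in Phase 3. These calls yield $0\le h_2<2\delta$ on the edges of $G_g$, with $\partial h_2=b-b_2$. For every bottleneck $S$ of $G$,
$$\sigma_2(S)\le15k/16\ \text{ if }s,t\notin S,\qquad\nu_2(\overline S)\le15k/16\ \text{ if }s,t\in S.\tag{8}$$
If COMPLETE succeeds in Phase 3, then $h_2+F$ is a pseudoflow in $G_g$ with $\partial(h_2+F)=b-k\chi$. The function $g+(h_2+F)^*$ is then a flow in $G$.

A failure in Phase 3 forces slack on the very cuts that may have lacked it in Phase 1.

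**LEMMA 6.** *If COMPLETE fails in Phase 3, then $d_2(S)\ge k/32$ for every bottleneck $S$ with $s\in S$ and $t\notin S$.*

**PROOF.** The cut $S_1$ returned by COMPLETE satisfies
$$d_2(S_1)=c_g(S_1)-(b_2-k\chi)(S_1)<3\delta\,c_g(S_1)\le6\delta\,c(S_1).$$
By (1) it is a bottleneck of $G$, and so $d_2(S_1)<6\delta k<k/32$.

We cannot have $\chi(S_1)=1$, since then $c_g(S_1)=0$ and $d_2(S_1)<0$, contrary to (2). Nor can we have $\chi(S_1)=0$, since then (2) and (8) give $d_2(S_1)\ge k/16$. Hence $t\in S_1$ and $s\notin S_1$.

Suppose that a bottleneck $S$ with $s\in S$ and $t\notin S$ has $d_2(S)<k/32$. By (2),
$$\sigma_2(S\cap S_1)>15k/16\qquad\text{and}\qquad\nu_2(S\cup S_1)<k/16.$$
So $S$ and $S_1$ intersect and do not cover $V$, and $S\cap S_1$ is a bottleneck by Lemma 2(a). It contains neither $s$ nor $t$, which contradicts (8). □

**LEMMA 7.** *If Phase 4 is reached, its call of COMPLETE succeeds and $h_3+F$ is a flow.*

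**PROOF.** We first show that every cut $S$ satisfies
$$\tfrac12\bigl(d_1(S)+d_2(S)\bigr)\ge4\delta\,c(S).\tag{9}$$
If $S$ is not a bottleneck, this follows from (1). If $S$ is a bottleneck, both slacks are nonnegative. When $\chi(S)=1$, Lemma 6 gives $d_2(S)\ge k/32$. Otherwise Lemma 5(a) gives $d_1(S)\ge k/8$. In both cases the left side of (9) is at least $k/64\ge4\delta k$.

Let $a=(b_1+b_2)/2-\delta k\chi$. By (9) and $c(S)\ge k$,
$$c(S)-a(S)=\tfrac12\bigl(d_1(S)+d_2(S)\bigr)+\delta k\chi(S)\ge4\delta\,c(S)-\delta k\ge3\delta\,c(S)$$
for every cut $S$. So COMPLETE cannot fail. As $\partial h_3=b-a$, we get $\partial(h_3+F)=b$.

It remains to show that $0\le h_3\le3\delta c$. We have $|h_2^*(e)|<2\delta$ for every edge $e$. Furthermore, $h_2^*(e)$ can be negative only if $e$ has a reversed copy in $G_g$, that is, only if $g(e)\ge1$. The term $\delta g$ therefore makes $h_3$ nonnegative. Finally, $h_3(e)<2\delta+\delta g(e)\le3\delta\,c(e)$. □

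Thus K-ROUTE always returns a flow. The three import functions passed to COMPLETE take values that are multiples of $\delta$, $\delta/2$, and $\delta/4$, respectively, and the positive values of each sum to at most $2k$, as required. The algorithm makes a constant number of subroutine calls, each taking $O(k^2m)$ time. Multiplying its output by $u$ gives a flow $f$ in the original network.

Now suppose that $u$ and the original imports are integers. The normalized functions $\sigma$ and $\nu$ take values that are multiples of $1/u$, and the edge functions obtained by rounding them with step $\delta$ take values that are multiples of $1/(uq)$. These edge functions are averaged at most twice on their way into the output. So every value of $f$ is a multiple of $1/(4q)$.

We remove the fractional bits one at a time, following Cohen [3]. Suppose that all values of $f$ are multiples of $\eta=2^{-j}$, where $j\ge1$. Since $\partial f$ is integral, the edges that carry odd multiples of $\eta$ form an undirected graph in which every degree is even. Decompose this graph into closed trails. Add $\eta$ on each edge traversed forward and subtract $\eta$ on each edge traversed backward. This takes $O(m)$ time, preserves $\partial f$, and leaves only multiples of $2\eta$. It also preserves the bounds $0\le f(e)\le u\lfloor c(e)/u\rfloor$, where $c$ is the original capacity, because these bounds are integers. After $\log_2(4q)$ rounds the flow is integral. This completes the proof of Theorem 2, and with it that of Theorem 1.

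A small example shows the role of Phases 2 and 3. Let $k=2$, and let $G$ be the cycle $x\to w\to y\to x$ with all capacities equal to $2$. Take $b(x)=2-\alpha$, $b(w)=\alpha$, and $b(y)=-2$, where $0<\alpha<\delta$, and let the trees of Phase 1 have root $y$. Rounding leaves $2-\delta$ at $x$ and $\delta$ at $w$. Phase 1 fails, since the cut $\{x,w\}$ has no slack. Both $\{x\}$ and $\{x,w\}$ have slack below $k/8$, so Lemma 5 forces $s=x$ and $t=y$. The pseudoflow $g$ saturates $(x,w)$ and $(w,y)$, which takes $\alpha$ more from $x$ than $x$ has to give. In Phase 3 the supply of $w$ travels to $x$ along the reversed copy of $(x,w)$ and makes up the difference. The output carries $2-\alpha$ on $(x,w)$ and $2$ on $(w,y)$.

## 3. Other Cut Conditions

If every cut has capacity to spare, the method of Phase 1 suffices by itself. The capacities may then be arbitrary reals above $\Delta/k$, and the dependence on $k$ becomes linear.

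**THEOREM 3.** *Given an integer $k\ge1$, a real $0<\varepsilon\le1$, and a network with $b(V)=0$, $C\ge\Delta/k$, and $\lambda\ge(1+\varepsilon)\Delta$, a flow can be computed deterministically in $O(k(n+m)/\varepsilon)$ time.*

**PROOF.** We may assume $\Delta>0$, so that $G$ is strongly connected. Put $N=\lceil6k/\varepsilon\rceil$ and $\eta=\Delta/N$. Then $3\eta\le\varepsilon c(e)/2$ for every edge $e$.

Round $\max\{b,0\}$ in $G$ and $\max\{-b,0\}$ in $G^R$ with step $\eta$, and let $h$ be the sum of the two edge functions. Then $0\le h<2\eta$. The remaining imports $b-\partial h$ are multiples of $\eta$, and their positive values sum to at most $\Delta$.

Let $c'(e)$ be the largest multiple of $\eta$ that does not exceed $\min\{c(e)-2\eta,\Delta\}$. It can be found in $O(N)$ time. Either $c'(e)=\Delta$ or $c'(e)\ge(1-\varepsilon/2)c(e)$. Since $(1-\varepsilon/2)(1+\varepsilon)\ge1$, every cut has $c'$-capacity at least $\Delta$. So at most $N$ augmentations route the remaining imports within the capacities $c'$. Adding $h$ gives a flow. □

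One may ask whether the hypothesis on the cuts in Theorem 1 can be replaced by strong connectivity and the mere existence of a flow. This would have a strong consequence as soon as $\Delta/C$ is allowed to exceed $1$.

**PROPOSITION 1.** *Fix $0<\varepsilon\le1$. Suppose that a deterministic linear-time algorithm finds a flow in every strongly connected network that has unit capacities, satisfies $\Delta\le1+\varepsilon$, and admits a flow. Then one can decide in linear time whether a bipartite graph has a perfect matching.*

**PROOF.** Let the two sides of the bipartite graph be $A$ and $B$, with $|A|=|B|=p\ge1$, and direct its edges from $A$ to $B$. Add two vertices $x$ and $y$, the edge $(x,y)$, and the edges $(v,x)$ and $(y,v)$ for all $v\in A\cup B$. The resulting graph is strongly connected. Give every edge capacity $1$. Let the imports be $1$ at $x$, $-1$ at $y$, $\varepsilon/p$ on $A$, and $-\varepsilon/p$ on $B$.

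The edge $(x,y)$ is the only edge leaving $x$ and the only edge entering $y$. Every flow therefore saturates it and vanishes on the other added edges. So the flows correspond to the fractional perfect matchings of the bipartite graph, scaled by $\varepsilon/p$. By Hall's theorem, one exists if and only if there is a perfect matching. Run the assumed algorithm for at most its time bound, and check whether it has produced a flow. □

A case between Theorems 2 and 3 remains open. For fixed $k\ge3$, we do not know whether linear time suffices for arbitrary real capacities under the assumptions $C\ge\Delta/k$ and $\lambda\ge\Delta$ alone.

## References

[1] M. Bárász, J. Becker, and A. Frank, An algorithm for source location in directed graphs, *Oper. Res. Lett.*, **33** (2005), 221–230.

[2] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, in *Proc. 64th IEEE Symposium on Foundations of Computer Science* (FOCS 2023), pp. 503–514.

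[3] E. Cohen, Approximate max-flow on small depth networks, *SIAM J. Comput.*, **24** (1995), 579–597.

[4] T. Erlebach and T. Hagerup, Routing flow through a strongly connected graph, *Algorithmica*, **32** (2002), 467–473.

[5] H. Fleischmann, T. Saranurak, B. Wang, and Z. Zhou, Exact (min-cost) arborescence packing and tree packing in almost-linear time, arXiv:2612.22926, 2026.

[6] L. R. Ford, Jr., and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, Princeton, NJ, 1962.

[7] H. N. Gabow, A matroid approach to finding edge connectivity and packing arborescences, *J. Comput. System Sci.*, **50** (1995), 259–273.

[8] H. N. Gabow, Centroids, representations, and submodular flows, *J. Algorithms*, **18** (1995), 586–628.

[9] A. V. Goldberg and S. Rao, Beyond the flow decomposition barrier, *J. Assoc. Comput. Mach.*, **45** (1998), 783–797.

[10] B. Haeupler and R. E. Tarjan, Finding a feasible flow in a strongly connected network, *Oper. Res. Lett.*, **36** (2008), 397–398.

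[11] J. van den Heuvel and M. Johnson, Transversals of subtree hypergraphs and the source location problem in digraphs, *Networks*, **51** (2008), 113–119.

[12] J.-C. Picard and M. Queyranne, On the structure of all minimum cuts in a network and applications, *Math. Programming Stud.*, **13** (1980), 8–16.

[13] A. Wice, Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496, 2026.
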